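\documentclass[11pt]{amsart}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dx}{\mathrm{d}x}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title[Lower bounds for relevant deviations in copula regression]{Lower bounds for testing relevant deviations from copula regression models with a rough design}
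\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dette and D\"orr (2026) measure the misspecification of a copula regression model by an $L^2$-distance $M^2$ weighted with the squared design density, and they test whether $M^2$ exceeds a given tolerance. We find the minimax separation for this problem, up to constants, for all tolerances between zero and a fixed bound. The design density on $[0,1]^d$ is bounded below and $\beta$-H\"older, and the approximation error is $s$-H\"older with $s\geq\beta$. The copula family is smooth and positive with a well-separated pseudo-true parameter. The lower bound also uses a condition at the independence copula, which the Farlie--Gumbel--Morgenstern and Frank families satisfy. If $\beta<\min(s,d/4)$, two further terms must be added to the familiar rate for a quadratic functional. One of them comes from a fourth-order interaction between the error and the design, and the rate can pass through four regimes as the tolerance decreases. For known smoothness, a multiscale estimator attains the bound without logarithmic loss and gives honest confidence intervals whose length has optimal order. For such $\beta$ and a range of tolerances, second-order kernel statistics of the population residuals lose a power of the sample size in mean squared error, whatever the kernel and the bandwidth.
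\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In the regression model
\begin{equation}\label{model}
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,
\end{equation}
with a $d$-dimensional covariate, the function $m$ is determined by the margins and the copula of $(Y,X)$. \citet{Noh2013} turned this fact into an estimator by fitting a parametric copula family and leaving the margins unspecified. Their estimator converges at the parametric rate to a function $m^*$, which can be far from $m$ if the family is wrong \citep{DVV2014}. \citet{DD2026} quantify the error $\Delta=m-m^*$ by
\begin{equation}\label{M2}
M^2=\int \Delta(x)^2\,w(x)^2\,p(x)^2\,\dx ,
\end{equation}
where $p$ is the density of $X$ and $w$ is the limit of the fitted copula density of the covariates. The weights make it possible to estimate $M^2$ by a kernel $U$-statistic $W_n$ of the type introduced by \citet{Zheng1996}, which has no random denominator. Since a copula model is rarely believed to be exact, Dette and D\"orr consider not only the hypothesis $M^2=0$ but also the relevant hypotheses
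\begin{equation}\label{rel}
H_0: M^2\leq\bD\quad\text{versus}\quad H_1: M^2>\bD .
\end{equation}

Their two procedures come with rather different assumptions. The classical test needs one derivative of $\Delta$ and $p$. The test for \eqref{rel} and the confidence interval for $M^2$ work on the scale $n^{-1/2}$ under fixed alternatives, and they use $2+\lceil d/2\rceil$ derivatives of both functions (see Remark~4.3 of that paper). This is a strong demand on the design in the dimensions for which copula regression is intended. We ask how far it can be lowered, and what the best procedure achieves when it fails, in particular for the small tolerances that describe a useful model.

Suppose that $\Delta$ is $s$-H\"older and $p$ is $\beta$-H\"older on the unit cube, where $0<\beta\leq s$. Put
\[
\rho_n=n^{-2s/(4s+d)},\qquad \gamma=\frac{4\beta}{4\beta+d}.
\]
Under the regularity conditions of Section~\ref{sec2}, we show that the smallest detectable excess over a tolerance $\bD=\tau^2\leq\tau_0^2$, with $\tau_0$ a constant, has the exact order
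\begin{equation}\label{rate}
r_n(\tau)=\rho_n^2+\frac{\tau}{\sqrt n}+A_n(\tau)+B_n(\tau),
\end{equation}
where $A_n(0)=B_n(0)=0$ and
\begin{equation}\label{AB}
A_n(\tau)=\tau^2\bigl(n\tau^{d/(2s+d)}\bigr)^{-\gamma},\qquad
B_n(\tau)=\tau^2\bigl(n\tau^2+n^2\tau^{2+d/s}\bigr)^{-\gamma}.
\end{equation}
The terms \eqref{AB} are the price of the weight $p^2$, and they affect the order exactly when $\beta<\min(s,d/4)$. To interpret them, recall that $N$ observations determine the integrated square of a density of smoothness $\beta<d/4$ up to an error $N^{-\gamma}$. A kernel statistic sees the fine structure of $p$ only through residuals with signal-to-noise ratio $\tau^2$, so that its effective sample size is $N=n\tau^2$. The covariates themselves carry more information, but two obstacles limit its use. The error $\Delta$ may be concentrated on a small set, which gives $A_n$. It may also be impossible to tell whether the places where $\Delta$ is large are those where $p$ oscillates, which gives $B_n$.

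The first two terms in \eqref{rate} are classical, and we claim no novelty for them. The radius $\rho_n$ is that of nonparametric specification testing \citep{IngsterSuslina2003,GuerreLavergne2002}. The sum $\rho_n^2+\tau/\sqrt n$ is the usual error for the squared norm of an $s$-smooth function of norm $\tau$ \citep{Laurent1996,RobinsVaart2006}. For $\tau$ of order one, \eqref{rate} reduces to the rate of \citet{BickelRitov1988} and \citet{BirgeMassart1995}. The dependence of the separation on the tolerance has been studied by \citet{Ingster2001}, \citet{Canonne2022} and \citet{Kania2026} in Gaussian, multinomial and density models, where the distance has no unknown weight. \citet{CommingesDalalyan2013} test hypotheses defined by quadratic functionals in regression with a uniform design. Unknown rough designs are central to the work of \citet{Robins2008,Robins2009} on global rates for functionals, and to the recent papers of \citet{AronowLopatto2026a,AronowLopatto2026b} on variance estimation and on confidence sets for a regression function. To our knowledge, neither term in \eqref{AB} has appeared before.

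Section~\ref{sec2} describes the model. Section~\ref{sec3} contains the lower bound, an estimator that attains it, and a larger lower bound for kernel statistics. Consequences for confidence intervals and tests are drawn in Section~\ref{sec4}, and Section~\ref{sec5} evaluates the rate in two examples. Section~\ref{sec6} lists what remains open. The theorems are proved in Appendix~\ref{appA} and the auxiliary lemmas in Appendix~\ref{appB}.

\section{Copula regression and the class of distributions}\label{sec2}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ takes values in $[0,1]^d$. Let $F_0$ be the distribution function of $Y$ and let $\F(x)=(F_1(x_1),\dots,F_d(x_d))$ collect the margins of $X$. For a family of copula densities $c(u_0,\mathbf u,\vartheta)$, $\vartheta\in\Theta$, put
\[
c_X(\mathbf u,\vartheta)=\int_0^1c(u_0,\mathbf u,\vartheta)\,\mathrm du_0,\qquad
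\Lambda(\vartheta)=\E\log c(F_0(Y),\F(X),\vartheta),
\]
and let $\vartheta^*$ maximize $\Lambda$. The functions entering \eqref{M2} are
\begin{equation}\label{mstar}
w(x)=c_X(\F(x),\vartheta^*),\qquad m^*(x)=\frac{\E\bigl(Yc(F_0(Y),\F(x),\vartheta^*)\bigr)}{w(x)}.
\end{equation}
Replacing all distribution functions and expectations by empirical ones gives the pseudo-maximum likelihood estimator $\hat\vartheta$ and the estimators $\hat w$ and $\hat m$ of \citet{Noh2013}.

We use two conditions on the family. The second is needed only for lower bounds.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} The set $\Theta$ is a compact convex subset of a Euclidean space, the family is identifiable, and $c$ is positive and infinitely differentiable on $[0,1]^{d+1}\times\Theta$.
\item\label{C2} There is an interior point $\vartheta_0$ with $c(\cdot,\vartheta_0)\equiv1$. The score $\dot c=\partial_\vartheta c(\cdot,\vartheta_0)$ is affine in each of $u_1,\dots,u_d$ separately, and $\int\dot c\,\dot c^\top$ is nonsingular.
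\end{enumerate}
Both hold in every dimension for the Farlie--Gumbel--Morgenstern family, if $\Theta$ is a compact convex neighborhood of zero on which the density is positive. The same is true for the Frank family. Its density is analytic in the parameter and stays positive for slightly negative values. The derivative of the Frank copula at zero is $\frac12\prod_ju_j\,(d-\sum_ju_j+\prod_ju_j)$, with $j$ running from $0$ to $d$, so the score is affine in each variable.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. The H\"older norm $\|\cdot\|_{(s)}$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the H\"older constants of exponent $s-\lceil s\rceil+1$ of the highest ones. For $0<\beta\leq s$ and $L>1$, let $\cP$ be the class of all distributions with the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} The design density satisfies $p\geq1/L$ and $\|p\|_{(\beta)}\leq L$.
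\item\label{R2} The response has a density, and $\E(Y^4\mid X)\leq L$.
\item\label{R3} For all $\vartheta\in\Theta$ we have $\Lambda(\vartheta^*)-\Lambda(\vartheta)\geq|\vartheta-\vartheta^*|^2/L$.
\item\label{R4} The approximation error satisfies $\|\Delta\|_{(s)}\leq L$.
\end{enumerate}
Unlike \citet{DD2026}, we do not require $\varepsilon$ to be independent of $X$. Theorem~\ref{thmlower} says when our lower bound also holds under that restriction.

All constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $d,s,\beta,L$, the copula family and a fixed error probability $\alpha$. They do not depend on $n$, $\tau$ or $P\in\cP$.

\section{The optimal rate for the measure of deviation}\label{sec3}

\subsection{A lower bound for all procedures}\label{sec3.1}

Our first result says that two values of $M^2$ cannot be told apart if they differ by a small multiple of \eqref{rate}.

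\begin{theorem}\label{thmlower}
Assume \emph{\ref{C1}} and \emph{\ref{C2}}, let $L$ be sufficiently large and let $\alpha\in(0,1)$. There are $\kappa_0>0$, $\tau_0\in(0,1]$ and $n_0$ such that for all $n\geq n_0$, $\tau\in[0,\tau_0]$ and $0\leq\eta\leq\kappa_0r_n(\tau)$, every possibly randomized test $\varphi$ satisfies
\[
\sup_{P\in\cP:\,M^2=\tau^2}\E_P\varphi+\sup_{P\in\cP:\,M^2=\tau^2+\eta}\E_P(1-\varphi)\geq1-\alpha .
\]
If $s\geq d/4$ or $r_n(\tau)>4\rho_n^2$, this remains true when both suprema are restricted to distributions under which $\varepsilon$ is standard normal and independent of $X$.
\end{theorem}

The main step is the construction for $B_n$. We arrange small cubes in pairs. In each pair, one cube carries a bump of $\Delta$ with a random sign, and one cube carries fine random oscillations of $p$. Under one hypothesis these are the same cube, and under the other they are different cubes. The law of $\Delta$ and the law of $p$ are thus the same under both hypotheses. The idea of changing only the coupling of two nuisance functions appears in \citet{Robins2009}, where their signs are coupled. Here the signs are independent, and the coupling is between the squared amplitudes of perturbations on two different scales.

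\begin{remark}\label{remlower}
(a) For $d\geq2$, the distributions in the proof have exactly uniform covariate margins. Knowledge of $\F$ therefore does not improve the rate.

(b) The Gaussian family violates \ref{C1}, but the same distributions give the same lower bound for it. By their reflection symmetry, the normal scores of $(Y,X)$ have the identity as correlation matrix. Hence $\vartheta^*$ corresponds to independence, which is all that the calculation of $M^2$ uses.
\end{remark}

\subsection{A multiscale estimator that attains the bound}\label{sec3.2}

We start from a second-order statistic at the resolution that is optimal for the hypothesis $M^2=0$, and we estimate its bias. For that purpose each residual is split into components of decreasing amplitude and increasing noise, and each pair of components is given its own resolution. This resembles the hyperbolic truncation of \citet{Robins2008}. The use of separate subsamples for separate factors follows \citet{NeweyRobins2018}.

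Compute $\hat m$ and $\hat w$ from the first $\lfloor n/2\rfloor$ observations, and put $e(x,y)=y-\hat m(x)$. From the remaining observations take six disjoint subsamples $\D_1,\dots,\D_6$, whose sizes are independent Poisson variables with mean $\nu=n/24$. The data are insufficient for this with exponentially small probability, and in that case we set $\hat M^2=0$ and $\hat\tau=1$.

Let $U_k$ and $V_k$ be the spaces of piecewise polynomials on the dyadic cubes of side $2^{-k}$, of total degree at most $\lceil s\rceil$ and $2\lceil s\rceil$, respectively. Let $\Pi_k$ be the orthogonal projection onto $V_k$, with kernel $\Pi_k(x,x')$. For a function $\chi(x,y)$ define
\[
\xi_k(\D,\chi)=\frac1\nu\sum_{i\in\D}\chi(X_i,Y_i)\,\hat w(X_i)\,\Pi_k(X_i,\cdot).
\]
With $k_0=\lceil 2(4s+d)^{-1}\log_2n\rceil$, the initial statistic and a rough estimate of $M$ are given by
\begin{equation}\label{T}
T=\bigl\langle\xi_{k_0}(\D_1,e),\xi_{k_0}(\D_2,e)\bigr\rangle,\qquad \hat\tau^2=\min\{1,\max(|T|,\rho_n^2)\}.
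\end{equation}

Next we define the components. For $l\geq0$, let $\hat f_l\in U_l$ be the least squares fit to the residuals $e(X_i,Y_i)$, $i\in\D_3$, computed cube by cube. We set $\hat f_l=0$ on a cube $I$ unless
\begin{equation}\label{good}
\frac1\nu\sum_{i\in\D_3,\,X_i\in I}u(X_i)^2\geq\frac1{2L}\int_Iu^2\qquad\text{for all }u\in U_l .
\end{equation}
Write $\lambda_l=n2^{-ld}$. Given $\tau\in[\rho_n,1]$, put
\[
\sigma=\min\bigl(\tau,n^{-s/(2s+d)}\bigr),\qquad l_0=\lfloor s^{-1}\log_2(1/\sigma)\rfloor,\qquad\lambda=\lambda_{l_0}.
\]
Then $l_0\leq k_0$ and $n\sigma^{d/s}\leq\lambda\leq2^dn\sigma^{d/s}$. If $\lambda\geq1$, let $l_1$ be the largest $l\leq k_0$ with $\lambda_l\geq1+(\log\lambda)^2$. We have $l_1\geq l_0$, because $1+x^2\leq \exp(x)$ for $x\geq0$. For $l\in\cL=\{l_0,\dots,l_1,\infty\}$, define components $\hat\delta_l$, amplitudes $a_l$ and noise levels $v_l$ by
\begin{equation}\label{comp}
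\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
l&\hat\delta_l&a_l&v_l\\\hline
l_0&\hat f_{l_0}&\tau&\lambda^{-1}+\tau^{(4s+d)/(2s+d)}\\
l_0<l\leq l_1&\hat f_l-\hat f_{l-1}&2^{-ls}&\lambda_l^{-1}\\
\infty&e-\hat f_{l_1}&2^{-l_1s}+2^{-k_0(s-\beta)}&1
\end{array}
\end{equation}
If $\lambda<1$, put $\cL=\{\infty\}$, $\hat\delta_\infty=e$, $a_\infty=\tau+2^{-k_0(s-\beta)}$ and $v_\infty=1$. In both cases the components add up to $e$. Let $\hat\delta'_l$ be defined in the same way from $\D_5$.

Finally, let the real number $j_l$ balance bias and noise, that is,
\begin{equation}\label{balance}
a_l^2\,2^{-2j_l\beta}=\frac{v_l\,2^{j_ld/2}}{n}=:E_l,\qquad\text{so that}\quad E_l=a_l^{2(1-\gamma)}(v_l/n)^\gamma .
\end{equation}
Put $k(l,l')=\max\{k_0,\lceil(j_l+j_{l'})/2\rceil\}$ and $\xi_k^\perp=\xi_k-\xi_{k_0}$. Our estimator is
\begin{equation}\label{est}
\hat M^2=T+\hat H(\hat\tau),\qquad
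\hat H(\tau)=\sum_{l,l'\in\cL}\bigl\langle\xi^\perp_{k(l,l')}(\D_4,\hat\delta_l),\,\xi^\perp_{k(l,l')}(\D_6,\hat\delta'_{l'})\bigr\rangle .
\end{equation}
It uses $s$, $\beta$ and $L$, but no knowledge of the size of $M$.

\begin{theorem}\label{thmupper}
Assume \emph{\ref{C1}} and let $\alpha\in(0,1)$. There are $C_0$ and $n_0$ such that for all $n\geq n_0$ and $P\in\cP$, with probability at least $1-\alpha$,
\[
|\hat M^2-M^2|\leq C_0\,r_n(M)\qquad\text{and}\qquad C_0^{-1}r_n(M)\leq r_n(\hat\tau)\leq C_0\,r_n(M).
\]
\end{theorem}

\subsection{Behavior of kernel statistics}\label{sec3.3}

One may wonder whether a better kernel or bandwidth would achieve the same. To separate this question from the estimation of the copula model, consider
\begin{equation}\label{Wn}
W_n^*=\frac1{n(n-1)}\sum_{i\neq j}K_n(X_i,X_j)\bigl(Y_i-m^*(X_i)\bigr)\bigl(Y_j-m^*(X_j)\bigr)w(X_i)w(X_j).
\end{equation}
For $K_n(x,x')=h^{-d}K((x-x')/h)$, this is the statistic of \citet{DD2026} with $\hat m$ and $\hat w$ replaced by their limits.

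\begin{theorem}\label{thmquad}
Assume \emph{\ref{C1}} and \emph{\ref{C2}}, let $L$ and $n$ be sufficiently large and let $\tau\in[\rho_n,1]$. For every deterministic, bounded and symmetric kernel $K_n$, which may depend on $\tau$,
\[
\sup_{P\in\cP:\,M\leq\tau}\bigl(\E_P(W_n^*-M^2)^2\bigr)^{1/2}\gtrsim\tau^2(n\tau^2)^{-\gamma}.
\]
For the estimator \eqref{est} with $(\hat m,\hat w,\hat\tau)$ replaced by $(m^*,w,\tau)$, the same supremum is at most a constant multiple of $r_n(\tau)$.
\end{theorem}

If $\beta<\min(s,d/4)$ and $\tau^2=n^{-x}$ with a sufficiently small $x>0$, then $r_n(\tau)\asymp A_n(\tau)$. Every statistic \eqref{Wn} then loses at least a factor of order $\tau^{-\gamma(4s+d)/(2s+d)}$, which is a positive power of $n$. \citet{CaiLow2005} found quadratic estimators to be suboptimal over parameter spaces that are not quadratically convex. Here the cause is the product structure of $\Delta p$.

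\section{Honest confidence intervals and optimal tests of relevant hypotheses}\label{sec4}

In this section the assumptions of Theorem~\ref{thmlower} are in force, $\alpha<1/3$, and $n$ is sufficiently large. Consider the interval
\[
\hat I_n=\bigl[\hat M^2-C_0^2r_n(\hat\tau),\ \hat M^2+C_0^2r_n(\hat\tau)\bigr].
\]

\begin{corollary}\label{corci}
\emph{(a)} For every $P\in\cP$, with probability at least $1-\alpha$, the interval $\hat I_n$ contains $M^2$ and has length at most $2C_0^3r_n(M)$.

\emph{(b)} If an interval $I_n$ has coverage at least $1-\alpha$ for all $P\in\cP$, then for every $\tau\in[0,\tau_0]$,
\[
\sup_{P\in\cP:\,M=\tau}\PP_P\bigl(|I_n|\geq\kappa_0r_n(\tau)\bigr)\geq1-3\alpha .
\]
\end{corollary}

Besides \eqref{rel}, we consider the reversed hypotheses, which serve to establish that a model is adequate:
\begin{equation}\label{rev}
H_0:M^2>\bD\quad\text{versus}\quad H_1:M^2\leq\bD .
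\end{equation}

\begin{corollary}\label{cortest}
There are $C_1,\kappa_1>0$ such that the following holds for all $\bD\in[0,\tau_0^2]$.

\emph{(a)} For \eqref{rel} and for \eqref{rev}, the test that rejects when $\hat I_n$ contains no value from $H_0$ has level $\alpha$ over $\cP$. Its power is at least $1-\alpha$ at all alternatives with $|M^2-\bD|\geq C_1r_n(\sqrt{\bD})$.

\emph{(b)} For every test of \eqref{rel} with level $\alpha$ over $\cP$, the infimum of the power over $M^2=\bD+\kappa_1r_n(\sqrt{\bD})$ is at most $2\alpha$. If $\bD\geq\rho_n^2$, the same holds for \eqref{rev} and $M^2=\bD-\kappa_1r_n(\sqrt{\bD})$.
\end{corollary}

\begin{remark}
For a fixed tolerance $\bD\in(0,\tau_0^2]$ we have $r_n(\sqrt{\bD})\asymp n^{-1/2}+n^{-\gamma}$. As far as the rate $n^{-1/2}$ is concerned, the smoothness $2+\lceil d/2\rceil$ of $\Delta$ and $p$ used by \citet{DD2026} can thus be lowered to the Bickel--Ritov threshold $d/4$ and no further. For a Lipschitz design, uniform inference at this rate is impossible from $d=5$ on, however smooth $\Delta$ is. This does not contradict limit theorems for a fixed distribution. Note also that $\hat I_n$ contains a constant depending on $\cP$ and is not pivotal.
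\end{remark}

\section{Two examples}\label{sec5}

We evaluate \eqref{rate} for a Lipschitz design, $\beta=1$, and tolerances $\bD=n^{-x}$.

First let $d=8$ and $s=4$, so that $\gamma=1/3$. Then
\[
r_n(\sqrt{\bD})\asymp n^{-2/3}+n^{-1/3}\,\bD^{11/12}.
\]
The hypotheses \eqref{rel} are as easy as the classical one precisely if $\bD\lesssim n^{-4/11}$. At this tolerance the optimal accuracy is $n^{-22/33}$, whereas Theorem~\ref{thmquad} limits kernel statistics to $n^{-19/33}$.

The term $B_n$ becomes visible when $\beta/d$ is small. For $d=40$ and $s=5$ we have $\gamma=1/11$, and Table~\ref{tab} shows that there are four regimes. The breakpoint $x=1/4$ is reached when a bump of $\Delta$ of height $\sqrt{\bD}$ and minimal width contains about one observation. For $0<x<1/4$ the optimal exponent is strictly larger than the exponent $(1+10x)/11$ in Theorem~\ref{thmquad}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
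\centering
\begin{tabular}{c|c|c}
Range of $x$&Exponent $y$&Dominant term\\\hline\hline
$0<x\leq5/23$&$(5+53x)/55$&$A_n$\\\hline
$5/23\leq x\leq1/4$&$(2+6x)/11$&$B_n$\\\hline
$1/4\leq x\leq4/15$&$(1+10x)/11$&$B_n$\\\hline
$x\geq4/15$&$1/3$&$\rho_n^2$
\end{tabular}
\medskip
\caption{\it The minimax separation $n^{-y}$ at tolerance $n^{-x}$ for $d=40$, $s=5$, $\beta=1$.}\label{tab}
\end{table}

\section{Conclusion and outlook}\label{sec6}

Within the class $\cP$, the roughness of the design has no effect on the optimal rate for the hypothesis $M^2=0$. With a positive tolerance, the weight $p^2$ becomes part of the quantity to be learned, and \eqref{AB} is the exact price for this. When $\beta<\min(s,d/4)$, the optimal accuracy at moderate tolerances cannot be reached by tuning a second-order statistic of the form \eqref{Wn}.

Several questions remain. Our estimator needs the smoothness indices, and a pivotal version would be required for practical use. The upper bound does not cover unbounded copula densities. For errors independent of the covariate, we have not proved the lower bound when both $s<d/4$ and $r_n(\tau)\leq4\rho_n^2$. This gap concerns only the classical term $\rho_n^2$. It would also be of interest to find the analogue of \eqref{rate} for the weights $p$ and $1$ in place of $p^2$.

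\appendix

\section{Proofs of Main Theorems}\label{appA}

We will use some elementary properties of the rate.

\begin{lemma}\label{lemrate}
\emph{(a)} If $\tau\leq\rho_n$, each of the four terms in \eqref{rate} is at most $\rho_n^2$. If $\rho_n\leq\tau\leq1$, each is at most $\tau^2$.

\emph{(b)} If $\tau\vee\rho_n\asymp\tau'\vee\rho_n$, then $r_n(\tau)\asymp r_n(\tau')$.

\emph{(c)} If $|\tau^2-\tau'^2|\leq Cr_n(\tau)$ and $n\geq n_0(C)$, then $r_n(\tau)\asymp r_n(\tau')$, with constants depending on $C$.
\end{lemma}

\subsection*{Proof of Theorem~\ref{thmlower}}

\textbf{Step 1: Control of the copula fit.} Changing the distribution usually changes $m^*$ and $w$. We prevent this by symmetry. Let $G=[0,1/4]^d$. Call a triple $(m,b,t)$ of $C^\infty$ functions supported in the interior of $G$ \emph{admissible} if $\int b=0$ and $\|m\|_{(s)}$, $\|b\|_{(\beta)}$ and $\|t\|_\infty$ are at most $\epsilon_0$. Extend $m$ as an odd function, and $b$ and $t$ as even functions, under $x_1\mapsto1/2-x_1$. Then extend all three as even functions under each map $x_j\mapsto1-x_j$. They vanish outside the resulting $2^{d+1}$ copies of $G$. Let $X$ have density $1+b$ and let
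\[
Y=m(X)+Z+\zeta\,t(X),
\]
where $Z\sim\NN(0,1)$, $\zeta$ is a uniform random sign, and $X,Z,\zeta$ are independent. We take $t=0$ unless stated otherwise.

\begin{lemma}\label{lemembed}
There are $\epsilon_0>0$ and $L_0$ such that for $L\geq L_0$ every admissible triple defines a distribution in $\cP$ with $m^*\equiv0$, $w\equiv1$ and $M^2=2^{d+1}\int_Gm^2(1+b)^2$.
\end{lemma}

It suffices to find two finitely supported priors on admissible triples, with $M^2=\tau^2$ and $M^2=\tau^2+\eta$ respectively, whose mixture distributions have total variation distance at most $\alpha$. A sample of Poisson size with mean $2n$ contains $n$ observations with probability $1-o(1)$. It is therefore enough to bound the distance by $\alpha/2$ for such a sample.

Map all observations in the copies of $G$ back to $G$, changing the sign of $Y$ where the sign of $m$ was changed. This is a sufficient statistic. Under the reference distribution $m=b=t=0$, with expectation $\E_0$, the mapped covariates form a Poisson process on $G$ with intensity $\bar n=2^{d+2}n$, and the responses are independent standard normal variables. For $t=0$, the likelihood ratio with respect to this distribution is
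\begin{equation}\label{LR}
\prod_i\bigl(1+b(X_i)\bigr)\prod_i\exp\bigl(m(X_i)Y_i-m(X_i)^2/2\bigr).
\end{equation}
For mixtures with likelihood ratios $\ell_0$ and $\ell_1$, write $\Hel^2=\E_0(\sqrt{\ell_1}-\sqrt{\ell_0})^2$. The total variation distance is at most $\Hel$, and $\Hel^2$ is subadditive over independent components.

Fix disjoint closed cubes $G_0,G_1$ of side $1/16$ in the interior of $G$. Fix $\psi,\phi\in C_c^\infty((0,1)^d)$ such that $0\leq\psi\leq1$, $\psi=1$ on $[1/4,3/4]^d$, and $\phi\neq0$ is a product of univariate functions with integral zero. The latter choice gives Remark~\ref{remlower}(a). For a cube $I$, let $\psi_I$ and $\phi_I$ be these functions transported to $I$ by a dilation and a shift.

Let $\kappa>0$ be a small constant, on which the implied constants in this proof do not depend. We construct pairs of priors on $G_1$ under which $2^{d+1}\int_{G_1}m^2(1+b)^2$ takes constant values $Q_0$ and $Q_1$, such that
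\begin{equation}\label{goal}
Q_0\lesssim\kappa^2\tau^2,\qquad Q_1-Q_0\gtrsim\kappa^4r_n(\tau),\qquad\Hel^2\lesssim\kappa^2 .
\end{equation}
In each construction, one amplitude can be decreased continuously so that $Q_1-Q_0$ decreases to zero, while $Q_0$ and the bound on $\Hel^2$ are preserved. For small $\kappa$ and $\kappa_0$ we can thus arrange $Q_0\leq\tau^2$, $Q_1-Q_0=\eta$ and $\Hel\leq\alpha/2$. Under both priors we then add to $m$ the same multiple of $\psi_{G_0}$, chosen to contribute $\tau^2-Q_0$ to $M^2$. This does not change $\Hel$, and it preserves admissibility if $\tau_0$ is small. Hence \eqref{goal} proves the theorem.

\medskip
\textbf{Step 2: Building blocks.} For $0<\tilde h\leq h\leq1$, a \emph{block} is a cube of side $h/32$. The cube $G_1$ contains $\asymp h^{-d}$ blocks with disjoint interiors, and at least two. In a block $I$, choose $J=\lfloor h/\tilde h\rfloor^d$ cubes $I_1,\dots,I_J$ of side $\tilde h/64$ with disjoint interiors, on which $\psi_I=1$. Put
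\[
a=\kappa h^s,\qquad\tilde a=\kappa\tilde h^\beta .
\]
We say that $I$ \emph{carries a signal} if $m=\pm a\psi_I$ on $I$, and that it \emph{is rough} if $b=\tilde a\sum_j\pm\phi_{I_j}$ on $I$. Otherwise $m=0$ or $b=0$ on $I$, respectively. All signs are independent and uniform, as in the usual construction of \citet{IngsterSuslina2003}. Since the supports are disjoint, every configuration has $\|m\|_{(s)}+\|b\|_{(\beta)}\lesssim\kappa$ and is admissible for small $\kappa$. If a block carries a signal, making it rough increases $\int_Im^2(1+b)^2$ by the deterministic amount
\begin{equation}\label{gain}
a^2\tilde a^2\sum_j\int\phi_{I_j}^2\asymp a^2\tilde a^2h^d .
\end{equation}

Let $N_I$ be the number of points in $I$, and let $\mu=\E_0N_I\asymp nh^d$. Denote by $S_I$ and $R_I$ the sign-averaged likelihood ratios of the observations in $I$ for a signal alone and for roughness alone. The variable $R_I$ depends only on the covariates. By \eqref{LR}, a rough block with a signal has likelihood ratio $S_IR_I$.

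Given the covariates $\mathbf X$, the variable $S_I$ has mean one and second moment $\cosh(a^2\sum_i\psi_I(X_i)^2)$. Since $(\sqrt x-1)^2\leq(x-1)^2$, this gives
\begin{equation}\label{S}
\E_0\bigl((\sqrt{S_I}-1)^2\mid\mathbf X\bigr)\leq\min\{2,\cosh(a^2N_I)-1\}\leq2a^4N_I^2 .
\end{equation}
Put $\omega=\bar n\tilde a^2\int\phi_{I_1}^2$. The formula $\E_0\prod_iu(X_i)=\exp(\bar n\int(u-1))$ and $\int\phi=0$ show, for $z>0$, that $\E_0z^{N_I}R_I=\E_0z^{N_I}=\exp(\mu(z-1))$ and $\E_0z^{N_I}R_I^2=\exp(\mu(z-1))\cosh(z\omega)^J$. Consequently,
\begin{equation}\label{R}
\E_0z^{N_I}(R_I-1)^2\leq \exp(\mu(z-1))\bigl(\exp(z^2J\omega^2/2)-1\bigr),\qquad J\omega^2\asymp\kappa^4n^2h^d\,\tilde h^{4\beta+d}.
\end{equation}

\medskip
\textbf{Step 3: The classical terms.} Suppose that $r_n(\tau)\leq4\rho_n^2$. Take $h=n^{-2/(4s+d)}$ and $b=0$. Under prior $0$ let $m=0$ on $G_1$, and under prior $1$ let every block carry a signal. Then $Q_0=0$ and $Q_1\asymp\kappa^2\rho_n^2$. If $s\geq d/4$, then $\mu\gtrsim1$, and \eqref{S} gives $\Hel^2\lesssim h^{-d}a^4\mu^2\asymp\kappa^4$.

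If $s<d/4$, use in addition $t=a\sum_I\psi_I$ under prior $0$. The likelihood ratio of a block under this prior is a product of $N_I$ one-point versions of $S_I$. It equals $S_I$ when $N_I\leq1$. When $N_I\geq2$, the triangle inequality and \eqref{S} bound the conditional squared Hellinger distance by $4a^4(N_I^2+N_I)\leq16a^4N_I(N_I-1)$. As $\E_0N_I(N_I-1)=\mu^2$, we again get $\Hel^2\lesssim\kappa^4$. This is the only place where $t\neq0$.

From now on let $r_n(\tau)>4\rho_n^2$. The largest term in \eqref{rate} is then one of the last three, it exceeds $\rho_n^2$, and $\tau>\rho_n$ by Lemma~\ref{lemrate}(a). If it is $\tau/\sqrt n$, take $b=0$ and compare $m=\kappa\tau\psi_{G_1}$ with $m=\kappa(\tau+n^{-1/2})\psi_{G_1}$. The Kullback--Leibler divergence, which dominates $\Hel^2$, is of order $\kappa^2$. Also $Q_0\asymp\kappa^2\tau^2$ and $Q_1-Q_0\gtrsim\kappa^2\tau/\sqrt n$, which gives \eqref{goal}.

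\medskip
\textbf{Step 4: The term $A_n$.} Suppose that $A_n(\tau)$ is the largest term. Put
\[
h=\tau^{2/(2s+d)},\qquad N=nh^{d/2},\qquad\tilde h=N^{-2/(4\beta+d)} .
\]
Then $A_n(\tau)=\tau^2\tilde h^{2\beta}=\tau^2/(N\tilde h^{d/2})$. If $\tilde h>h$, this would be less than $h^{2s}/n\leq\rho_n^2$. Hence $\tilde h\leq h$.

Take one block $I$ and $m=a\psi_I$ under both priors, and let $I$ be rough under prior $1$ only. Then $Q_0\asymp\kappa^2\tau^2$, and $Q_1-Q_0\asymp\kappa^4A_n(\tau)$ by \eqref{gain}. The conditional law of the responses is the same under both priors, and $J\omega^2\asymp\kappa^4$. Thus \eqref{R} with $z=1$ gives $\Hel^2\leq\E_0(R_I-1)^2\lesssim\kappa^4$.

\medskip
\textbf{Step 5: The term $B_n$.} Suppose that $B_n(\tau)$ is the largest term. Put
\[
h=\tau^{1/s},\qquad N=n\tau^2(1+nh^d),\qquad\tilde h=N^{-2/(4\beta+d)} .
\]
Then $a=\kappa\tau$ and $B_n(\tau)=\tau^2\tilde h^{2\beta}=\tau^2/(N\tilde h^{d/2})$. From $\tau>\rho_n$ we get $nh^{d/2}>\rho_n^{-2}$. If $\tilde h>h$, we would have $B_n(\tau)<1/(nh^{d/2})<\rho_n^2$. Hence $\tilde h\leq h$. Moreover,
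\begin{equation}\label{small}
J\omega^2\asymp\frac{\kappa^4n^2h^d}{N^2}\leq\frac{\kappa^4}{\tau^4n^2h^d}\leq\kappa^4 .
\end{equation}

Form $\asymp h^{-d}$ disjoint pairs $(I,I')$ of blocks. Independently for each pair, a fair coin selects the block that carries a signal. Under prior $1$ that block is rough, and under prior $0$ its partner is rough instead. Then $Q_0\asymp\kappa^2\tau^2$, and $Q_1-Q_0\asymp a^2\tilde a^2=\kappa^4B_n(\tau)$ by \eqref{gain}. The likelihood ratios of one pair are
\[
\ell_1=\tfrac12(S_IR_I+S_{I'}R_{I'}),\qquad \ell_0=\tfrac12(S_IR_{I'}+S_{I'}R_I).
\]
Both their difference and their sum factorize, since $\ell_1\pm\ell_0=\frac12(S_I\pm S_{I'})(R_I\pm R_{I'})$. The squared Hellinger distance for the pair therefore satisfies
\[
\Hel^2_{\rm pair}\leq\E_0\frac{(\ell_1-\ell_0)^2}{\ell_1+\ell_0}
=\frac12\,\E_0\left[\frac{(S_I-S_{I'})^2}{S_I+S_{I'}}\cdot\frac{(R_I-R_{I'})^2}{R_I+R_{I'}}\right].
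\]
Apply $(x-y)^2/(x+y)\leq4(\sqrt x-1)^2+4(\sqrt y-1)^2$ to both factors, and write $\bar N=N_I+N_{I'}$. By \eqref{S}, the first factor has conditional mean at most $8a^4\bar N^2$ given $\mathbf X$. The second is a function of $\mathbf X$ and is at most $4(R_I-1)^2+4(R_{I'}-1)^2$. By symmetry,
\[
\Hel^2_{\rm pair}\leq32\,a^4\,\E_0\bigl(\bar N^2(R_I-1)^2\bigr).
\]
Choose $z=\exp(1/(1+\mu))\leq3$. Then $\bar N^2\leq2(1+\mu)^2z^{\bar N}$ and $\mu(z-1)\leq2$. Since $N_{I'}$ is independent of $(N_I,R_I)$, it follows from \eqref{R} and \eqref{small} that
\[
\Hel^2_{\rm pair}\lesssim a^4(1+\mu)^2J\omega^2\asymp\kappa^8\,\frac{\tau^4(1+nh^d)^2n^2h^d}{N^2}=\kappa^8h^d .
\]
The pairs are independent under both mixtures, so $\Hel^2\lesssim\kappa^8$. This establishes \eqref{goal} in the last case. \hfill\qed

\subsection*{Proof of Theorem~\ref{thmupper}}

We draw the subsamples from an infinite i.i.d.\ sequence. This changes the estimator with exponentially small probability and makes $\D_1,\dots,\D_6$ independent Poisson processes. The following is a version of Lemma~A.1 in \citet{DD2026} that is uniform over $\cP$.

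\begin{lemma}\label{lemfit}
There is a constant $C$ such that for all $P\in\cP$, with probability at least $1-\alpha/4$,
\begin{equation}\label{fit}
\|\hat m-m^*\|_\infty+\|\hat w-w\|_\infty\leq Cn^{-1/2}.
\end{equation}
\end{lemma}

We condition on the first half of the sample and assume \eqref{fit}. Put
\[
q=wp,\qquad\hat q=\hat wp,\qquad f=m-\hat m,\qquad g=f\hat q .
\]
By \ref{C1} and \ref{R1}, we have $q\gtrsim1$ and $\|q\|_{(\beta)}\lesssim1$. In particular $\|\Delta\|\asymp M\lesssim1$. Let $\Delta_k,q_k\in U_k$ be piecewise Taylor approximations of $\Delta$ and $q$. Then
\begin{equation}\label{taylor}
\|f-\Delta_k\|_\infty\lesssim2^{-ks}+n^{-1/2},\qquad\|\hat q-q_k\|_\infty\lesssim2^{-k\beta}+n^{-1/2},\qquad\|g-\Delta q\|_\infty\lesssim n^{-1/2}.
\end{equation}
Products of two elements of $U_k$ lie in $V_k$. Also, $2^{-k_0s}\asymp\rho_n\geq n^{-1/2}$ and $2^{k_0d/2}/n\asymp\rho_n^2$. For independent random vectors $\xi,\xi'$ with covariance operators $\Sigma,\Sigma'$, we use the identity
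\begin{equation}\label{var}
\Var\langle\xi,\xi'\rangle=\tr(\Sigma\Sigma')+\langle\E\xi,\Sigma'\E\xi\rangle+\langle\E\xi',\Sigma\E\xi'\rangle .
\end{equation}

\textbf{Step 1: The initial statistic.} The vector $\xi_{k_0}(\D_1,e)$ has mean $\Pi_{k_0}g$. Its covariance operator has norm $\lesssim1/n$ and rank $\lesssim2^{k_0d}$. Put $H=\|g-\Pi_{k_0}g\|^2$, so that $\E T+H=\|g\|^2$. By \eqref{var} and \eqref{taylor},
\begin{equation}\label{Terr}
\bigl(\E(T+H-M^2)^2\bigr)^{1/2}\lesssim\rho_n^2+M/\sqrt n .
\end{equation}
Moreover, $H\leq\|g-\Delta_{k_0}q_{k_0}\|^2\lesssim\rho_n^2+M^22^{-2k_0\beta}$. For large $n$, Chebyshev's inequality therefore gives an event of probability at least $1-\alpha/4$ on which
\begin{equation}\label{pilot}
|T+H-M^2|\lesssim r_n(M)\qquad\text{and}\qquad|T-M^2|\leq C\rho_n^2+M^2/2 .
\end{equation}
On this event $\hat\tau\asymp M\vee\rho_n$, and hence $r_n(\hat\tau)\asymp r_n(M)$ by Lemma~\ref{lemrate}(b). Since $\hat\tau$ is independent of $\D_3,\dots,\D_6$, it remains to show that
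\begin{equation}\label{Herr}
\bigl(\E(\hat H(\tau)-H)^2\bigr)^{1/2}\lesssim r_n(\tau)\qquad\text{for deterministic }\tau\in[\rho_n,1]\text{ with }M\lesssim\tau .
\end{equation}

\begin{lemma}\label{lemlocal}
In the setting of \eqref{Herr}, we have $\|\Delta^2\|\lesssim\tau^{(4s+d)/(2s+d)}$. If $\lambda\geq1$ and $l_0\leq l\leq l_1$, then $\bar f_l=\E\hat f_l$ belongs to $U_l$, and
\[
\|\bar f_l-\Delta\|\lesssim2^{-ls},\qquad\sup_x\E\bigl(\hat f_l(x)-\Delta(x)\bigr)^2\lesssim\lambda_l^{-1}.
\]
\end{lemma}

\textbf{Step 2: The bias.} For a new observation $(X,Y)$, let $\delta_l(x)=\E(\hat\delta_l(X,Y)\mid X=x)$, where the expectation includes $\D_3$. Put $g_l=\delta_l\hat q$. Then $\sum_lg_l=g$ and $\E\xi_k(\D_4,\hat\delta_l)=\Pi_kg_l$. We claim that
\begin{equation}\label{approx}
\|g_l-\Pi_kg_l\|\lesssim a_l2^{-k\beta}+n^{-1/2}\qquad(l\in\cL,\ k\geq k_0).
\end{equation}
For finite $l$ we have $\delta_l\in U_k$, and $\|\delta_l\|\lesssim a_l$ by Lemma~\ref{lemlocal}. The claim follows on comparing $g_l$ with $\delta_lq_k\in V_k$. For $l=\infty$ we have $\delta_\infty=f-\bar f_{l_1}$, where $\bar f_{l_1}$ is read as zero if $\lambda<1$. Compare $g_\infty$ with $(\Delta_k-\bar f_{l_1})q_k\in V_k$. The claim then follows from \eqref{taylor}, from $\|\Delta_k-\bar f_{l_1}\|\lesssim a_\infty$, and from $2^{-ks}\leq2^{-k_0(s-\beta)}2^{-k\beta}$.

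The right-hand side of \eqref{approx} is always $\lesssim\bar a:=\tau2^{-k_0\beta}+\rho_n$. Let $\hat H_{ll'}$ be the summands in \eqref{est}, and put $H_{ll'}=\langle g_l-\Pi_{k_0}g_l,g_{l'}-\Pi_{k_0}g_{l'}\rangle$, so that $H=\sum_{l,l'}H_{ll'}$. With $k=k(l,l')\geq(j_l+j_{l'})/2$, the nesting of the spaces $V_k$ and \eqref{balance} give
\begin{equation}\label{bias}
|\E\hat H_{ll'}-H_{ll'}|=|\langle g_l-\Pi_kg_l,g_{l'}-\Pi_kg_{l'}\rangle|\lesssim\sqrt{E_lE_{l'}}+\bar a/\sqrt n .
\end{equation}

\textbf{Step 3: The variance.} If $k=k_0$, then $\hat H_{ll'}=0$. Let $k>k_0$. Conditioning on $\D_3$ splits the covariance operator of $\xi_k^\perp(\D_4,\hat\delta_l)$ as $\Sigma_l^{(1)}+\Sigma_l^{(2)}$, the mean of the conditional covariance plus the covariance of the conditional mean. For $\phi\in V_k$ orthogonal to $V_{k_0}$,
\[
\langle\phi,\Sigma_l^{(1)}\phi\rangle=\frac1\nu\int\phi^2u_l,\qquad u_l(x)=\hat w(x)^2p(x)\,\E\bigl(\hat\delta_l(X,Y)^2\mid X=x\bigr).
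\]
By Lemma~\ref{lemlocal} and \ref{R2}, $\|u_l\|_\infty\lesssim1$ and $\|u_l\|\lesssim v_l$. Since $\Pi_k(x,x)\lesssim2^{kd}$, the operator and Hilbert--Schmidt norms satisfy
\[
\|\Sigma_l^{(1)}\|_{\rm op}\lesssim\frac1n,\qquad\|\Sigma_l^{(1)}\|_{\rm HS}^2\leq\frac1{\nu^2}\int u_l(x)^2\,\Pi_k(x,x)\,\dx\lesssim\frac{2^{kd}v_l^2}{n^2}.
\]

Next, $\langle\phi,\Sigma_l^{(2)}\phi\rangle$ is the variance of a sum of at most two terms $\pm\int\phi\hat q\hat f_j$ with $l_0\leq j\leq l_1$. As $\hat f_j\in U_{k_0}$, the rank of $\Sigma_l^{(2)}$ is $\lesssim2^{k_0d}$. As $\phi$ is orthogonal to $q_{k_0}\hat f_j\in V_{k_0}$, we may replace $\hat q$ by $\hat q-q_{k_0}$, which is uniformly $\lesssim2^{-k_0\beta}$. The fits on different cubes $I$ of level $j$ are independent. The Cauchy--Schwarz inequality and Lemma~\ref{lemlocal} therefore yield
\[
\Var\int\phi\hat q\hat f_j\leq\sum_I\int_I\phi^2(\hat q-q_{k_0})^2\int_I\Var\bigl(\hat f_j(x)\bigr)\dx\lesssim\frac{2^{-2k_0\beta}}n\|\phi\|^2 .
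\]
Thus $\|\Sigma_l^{(2)}\|_{\rm op}\lesssim1/n$ and $\tr\,\Sigma_l^{(2)}\lesssim2^{k_0(d-2\beta)}/n$. By \eqref{approx}, the mean of $\xi_k^\perp(\D_4,\hat\delta_l)$ has norm $\lesssim\bar a$. Since $k\leq(j_l+j_{l'})/2+1$, identity \eqref{var} gives
\begin{equation}\label{varH}
\Var\,\hat H_{ll'}\lesssim\frac{2^{kd}v_lv_{l'}}{n^2}+\frac{2^{k_0(d-2\beta)}}{n^2}+\frac{\bar a^2}n\lesssim E_lE_{l'}+\rho_n^42^{-2k_0\beta}+\frac{\bar a^2}n .
\end{equation}

There are $O(\log^2n)$ pairs $(l,l')$. Both $\rho_n^22^{-k_0\beta}$ and $\bar a/\sqrt n$ are smaller than $\rho_n^2+\tau/\sqrt n$ by a fixed power of $n$. By \eqref{bias}, \eqref{varH} and Minkowski's inequality,
\begin{equation}\label{sum}
\bigl(\E(\hat H(\tau)-H)^2\bigr)^{1/2}\lesssim\Bigl(\sum_{l\in\cL}\sqrt{E_l}\Bigr)^2+\rho_n^2+\frac\tau{\sqrt n}.
\end{equation}

\textbf{Step 4: Summation over the scales.} Since $2\beta(1-\gamma)=d\gamma/2$, we have
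\begin{equation}\label{astar}
\bigl(2^{-k_0(s-\beta)}\bigr)^{2(1-\gamma)}n^{-\gamma}\asymp\rho_n^2 .
\end{equation}
If $\lambda<1$, then $\sigma=\tau$ and $n\tau^{d/s}<1$. Hence $E_\infty\lesssim\tau^2(n\tau^2)^{-\gamma}+\rho_n^2\lesssim B_n(\tau)+\rho_n^2$, which proves \eqref{Herr} in this case.

Now let $\lambda\geq1$. By \eqref{comp} and \eqref{balance},
\[
E_{l_0}\lesssim\tau^2(n\tau^2\lambda)^{-\gamma}+A_n(\tau).
\]
If $\sigma=\tau$, the first term is of order $B_n(\tau)$. Otherwise $\lambda^{-1}\asymp\sigma^2\leq\tau^{(4s+d)/(2s+d)}$, and it is $\lesssim A_n(\tau)$. In both cases $E_{l_0}\lesssim r_n(\tau)$.

For $l_0\leq l\leq k_0$, put $\bar E_l=2^{-2ls(1-\gamma)}(n\lambda_l)^{-\gamma}$. This is a geometric sequence whose ratio depends only on $s,\beta,d$. We have $E_l=\bar E_l$ for $l_0<l\leq l_1$, as well as
\[
\bar E_{l_0}\lesssim E_{l_0},\qquad\bar E_{k_0}\asymp\rho_n^{2+2\gamma}.
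\]
If $l_1=k_0$, then $E_\infty\lesssim\rho_n^2$ by \eqref{astar}. If $l_1<k_0$, then
\[
E_\infty\lesssim\rho_n^2+\bar E_{l_1}\lambda_{l_1}^\gamma\qquad\text{and}\qquad\lambda_{l_1}<2^d\bigl(1+(\log\lambda)^2\bigr).
\]
Suppose that the ratio is at least one. Then all $\bar E_l$ are $\lesssim\rho_n^{2+2\gamma}$, and the factor $\rho_n^{2\gamma}$ absorbs all logarithms. Hence the indices other than $l_0$ contribute $\lesssim\rho_n$ to $\sum_l\sqrt{E_l}$.

Suppose that the ratio is less than one. Then $\sum_l\bar E_l^{1/2}\lesssim\bar E_{l_0}^{1/2}$. Moreover, $\bar E_{l_1}=\bar E_{l_0}(\lambda_{l_1}/\lambda)^\theta$ for a fixed $\theta>0$, so that $\bar E_{l_1}\lambda_{l_1}^\gamma\lesssim\bar E_{l_0}$ when $l_1<k_0$.

In either case $(\sum_l\sqrt{E_l})^2\lesssim E_{l_0}+\rho_n^2\lesssim r_n(\tau)$, and \eqref{Herr} follows from \eqref{sum}. Applying \eqref{Herr} conditionally with $\tau=\hat\tau$ on the event \eqref{pilot}, and using Chebyshev's inequality once more, completes the proof. \hfill\qed

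\subsection*{Proof of Theorem~\ref{thmquad}}

We use Steps 1 and 2 of the proof of Theorem~\ref{thmlower} with one block $I$, with $h=1$ and $\tilde h=(n\tau^2)^{-2/(4\beta+d)}\leq1$, and with the smaller amplitude $a=\kappa\tau$. Here $\kappa$ is a small fixed constant. Let $m=a\psi_I$. Let $P_0$ correspond to $b=0$, and let $P_\pi$ correspond to $b=\tilde a\sum_j\pi_j\phi_{I_j}$ for $\pi\in\{-1,1\}^J$. All these distributions lie in $\cP$ and satisfy $M\leq\tau$, $m^*=0$ and $w=1$.

Regarding $K_n$ as an integral operator, the bias of $W_n^*$ is $\langle mp,K_n(mp)\rangle-\|mp\|^2$. Under $P_\pi$ we have $mp=m+a\tilde a\sum_j\pi_j\phi_j$, where $\phi_j$ is $\phi_{I_j}$ extended in the same way as $m$. The $\phi_j$ are orthogonal and have equal norms, with $J\|\phi_1\|^2\asymp1$. The average of the bias over $\pi$, minus the bias under $P_0$, is
\[
a^2\tilde a^2\sum_{j=1}^J\bigl(\langle\phi_j,K_n\phi_j\rangle-\|\phi_j\|^2\bigr)\leq-a^2\tilde a^2\|\phi_1\|^2\bigl(J-\sqrt J\,\|K_n\|_{\rm HS}\bigr).
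\]
If $\|K_n\|_{\rm HS}\leq\sqrt J/2$, the absolute bias under one of the distributions is thus $\gtrsim\tau^2\tilde h^{2\beta}$.

Otherwise, consider $P_0$ and insert $Y_i=m(X_i)+Z_i$ in \eqref{Wn}. The part containing the products $Z_iZ_j$ is uncorrelated with the rest. Hence
\[
\Var\,W_n^*\geq\frac{2\|K_n\|_{\rm HS}^2}{n(n-1)}\gtrsim\frac1{n^2\tilde h^d}=\bigl(\tau^2\tilde h^{2\beta}\bigr)^2 .
\]
Since $\tilde h^{2\beta}=(n\tau^2)^{-\gamma}$, the first claim follows. The second follows from \eqref{Terr} and \eqref{Herr}, because the event of insufficient data adds only an exponentially small amount to the risk. \hfill\qed

\subsection*{Proof of Corollaries~\ref{corci} and~\ref{cortest}}

Corollary~\ref{corci}(a) is immediate from Theorem~\ref{thmupper}. For (b), apply Theorem~\ref{thmlower} with $\eta=\kappa_0r_n(\tau)$ to $\varphi=\mathbf 1\{\tau^2+\eta\in I_n\}$. This gives $\sup_{M=\tau}\E_P\varphi\geq1-2\alpha$. Under each of these distributions, $I_n$ misses $\tau^2$ with probability at most $\alpha$.

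In Corollary~\ref{cortest}(a), the level follows from the coverage of $\hat I_n$. Suppose that the event in Corollary~\ref{corci}(a) occurs under an alternative and that the test does not reject. Then $|M^2-\bD|\leq2C_0^3r_n(M)$, and Lemma~\ref{lemrate}(c) gives $|M^2-\bD|<C_1r_n(\sqrt{\bD})$ for a suitable $C_1$.

Part (b) for \eqref{rel} is Theorem~\ref{thmlower} with $\kappa_1\leq\kappa_0$. For \eqref{rev}, let $\kappa_1\leq1/4$ and $\tau^2=\bD-\kappa_1r_n(\sqrt{\bD})$, which is nonnegative by Lemma~\ref{lemrate}(a). By Lemma~\ref{lemrate}(c) with $C=1$, we have $\tau^2+\kappa_0r_n(\tau)>\bD$ if $\kappa_1$ is small. Now apply Theorem~\ref{thmlower} to one minus the given test. \hfill\qed

\section{Proofs of Auxiliary Lemmas}\label{appB}

\subsection*{Proof of Lemma~\ref{lemrate}}

For $\tau\leq1$, both $A_n(\tau)$ and $B_n(\tau)$ are at most $\tau^2(n\tau^2)^{-\gamma}$, which increases in $\tau$. For $\tau>1$ they are at most $\tau^2n^{-\gamma}$. Since $n\rho_n^2=n^{d/(4s+d)}$, this gives (a) and
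\[
r_n(\tau)\leq\rho_n^2+o(1)(\tau\vee\rho_n)^2\qquad\text{uniformly in }\tau\geq0 .
\]
By (a), $r_n(\tau)\asymp r_n(\tau\vee\rho_n)$. Each term in \eqref{rate} changes by a bounded factor when $\tau$ does, which proves (b). Under the assumption of (c), the last display gives $|\tau^2-\tau'^2|\leq C\rho_n^2+(\tau\vee\rho_n)^2/2$ for large $n$. Thus (b) applies. \hfill\qed

\subsection*{Proof of Lemma~\ref{lemembed}}

The law of $(Y,X)$ is invariant under each reflection $x_j\mapsto1-x_j$. Hence $F_j(1-x_j)=1-F_j(x_j)$, and the law of $(F_0(Y),\F(X))$ is invariant under $u_j\mapsto1-u_j$ for $j=1,\dots,d$. By \ref{C2}, the average of $\dot c(u_0,\mathbf u)$ over the $2^d$ combinations of these reflections equals $\int\dot c(u_0,\mathbf u)\,\mathrm d\mathbf u$. This integral vanishes, because the first margin of every copula is uniform. Therefore $\nabla\Lambda(\vartheta_0)=0$, and clearly $\Lambda(\vartheta_0)=0$.

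For $m=b=t=0$, the criterion is $\Lambda_0(\vartheta)=\int\log c(\cdot,\vartheta)$. It is negative for $\vartheta\neq\vartheta_0$ by Jensen's inequality and identifiability. Its Hessian at $\vartheta_0$ is the negative definite matrix $-\int\dot c\,\dot c^\top$. The law given by an admissible triple is within $O(\epsilon_0)$ of this reference law in total variation, so the marginal distribution functions also differ by $O(\epsilon_0)$ uniformly. By \ref{C1}, $\Lambda-\Lambda_0$ and its first two derivatives are then uniformly $O(\epsilon_0)$.

For small $\epsilon_0$, it follows that $\Lambda$ is uniformly strongly concave on a fixed ball around $\vartheta_0$, and bounded above by a fixed negative constant outside this ball. Hence $\vartheta^*=\vartheta_0$, and \ref{R3} holds for large $L$. By \eqref{mstar}, $w\equiv1$ and $m^*\equiv\E Y=\int m(1+b)$. The last integral is zero because of the odd reflection. Thus $\Delta=m$, and the remaining conditions and the formula for $M^2$ follow. \hfill\qed

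\subsection*{Proof of Lemma~\ref{lemfit}}

Let $\PP_n$ be the empirical measure of the first half of the sample, and let $\hat\Lambda$ be the empirical criterion. Put
\begin{align*}
D_1&=\max_{0\leq j\leq d}\|\hat F_j-F_j\|_\infty,\\
D_2&=\sup_{\vartheta\in\Theta}\bigl|(\PP_n-P)\,\partial_\vartheta\log c(F_0(y),\F(x),\vartheta)\bigr|,\\
D_3&=\sup_{\mathbf u\in[0,1]^d}\bigl|(\PP_n-P)\,y\,c(F_0(y),\mathbf u,\vartheta^*)\bigr| .
\end{align*}
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E D_1\lesssim n^{-1/2}$. The classes in $D_2$ and $D_3$ are Lipschitz in a bounded finite-dimensional parameter, with envelopes and Lipschitz constants bounded in $L^2(P)$ uniformly over $\cP$. For such classes the expected supremum is $\lesssim n^{-1/2}$ \citep[Example~19.7 and Corollary~19.35]{Vaart1998}.

By \ref{C1}, $\sup_\Theta|\nabla(\hat\Lambda-\Lambda)|\lesssim D_1+D_2$. By \ref{R3}, the definition of $\hat\vartheta$ and the convexity of $\Theta$,
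\[
|\hat\vartheta-\vartheta^*|^2/L\leq(\hat\Lambda-\Lambda)(\hat\vartheta)-(\hat\Lambda-\Lambda)(\vartheta^*)\lesssim(D_1+D_2)\,|\hat\vartheta-\vartheta^*| .
\]
Hence $|\hat\vartheta-\vartheta^*|+\|\hat w-w\|_\infty\lesssim D_1+D_2$. The numerators of $\hat m$ and $m^*$ differ uniformly by at most a constant multiple of $(D_1+D_2)\PP_n|y|+D_3$. The denominators are bounded below and $m^*$ is bounded. Markov's inequality now gives the claim. \hfill\qed

\subsection*{Proof of Lemma~\ref{lemlocal}}

On a dyadic cube of level $j$, the supremum norm of a polynomial of fixed degree is at most a constant times $2^{jd/2}$ times its $L^2$-norm on that cube. Applied to $\Delta_j$, this gives $\|\Delta\|_\infty\lesssim2^{jd/2}\|\Delta\|+2^{-js}$. Since $\|\Delta\|\lesssim\tau$, the choice $2^{-j}\asymp\tau^{2/(2s+d)}$ yields $\|\Delta\|_\infty\lesssim\tau^{2s/(2s+d)}$. The first claim follows from $\|\Delta^2\|\leq\|\Delta\|_\infty\|\Delta\|$.

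For $l_0\leq l\leq l_1$, the definitions of $l_0$ and $l_1$ imply
\begin{equation}\label{levels}
\lambda_l\geq1,\qquad n^{-1/2}\lesssim2^{-ls},\qquad2^{-2ls}\lambda_l\lesssim n\sigma^{2+d/s}\leq1 .
\end{equation}
Fix a cube $I$ of level $l$. Let $\mathbf v$ be the vector of an orthonormal basis of the polynomials of degree at most $\lceil s\rceil$ on $I$, extended by zero, so that $|\mathbf v|^2\lesssim2^{ld}$. The Gram matrix $\Gamma=\nu^{-1}\sum_{i\in\D_3}\mathbf v(X_i)\mathbf v(X_i)^\top$ has a mean whose eigenvalues are at least $1/L$. Each entry is a Poisson sum whose summands and variance are $O(1/\lambda_l)$. By Bernstein's inequality, \eqref{good} fails with probability at most $C\exp(-\lambda_l/C)$.

Least squares reproduces polynomials. On the event \eqref{good} we therefore have, for $x\in I$,
\[
\hat f_l(x)-\Delta_l(x)=\sum_{i\in\D_3,\,X_i\in I}\omega_i(x)\bigl((f-\Delta_l)(X_i)+\varepsilon_i\bigr),\qquad\omega_i(x)=\frac{\mathbf v(x)^\top\Gamma^{-1}\mathbf v(X_i)}\nu .
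\]
The event and the weights depend only on the covariates, and $|\omega_i(x)|\lesssim1/\lambda_l$. The number of summands has mean $\lesssim\lambda_l$ and second moment $\lesssim\lambda_l^2$. Given the covariates, the $\varepsilon_i$ are independent and centered with bounded variances. Off the event, $\hat f_l(x)=0$. With \eqref{taylor} and \eqref{levels}, we conclude that
\begin{align*}
|\bar f_l(x)-\Delta(x)|&\lesssim2^{-ls}+\exp(-\lambda_l/C)\,|\Delta(x)|,\\
\E\bigl(\hat f_l(x)-\Delta(x)\bigr)^2&\lesssim2^{-2ls}+\lambda_l^{-1}+\exp(-\lambda_l/C)\lesssim\lambda_l^{-1}.
\end{align*}

It remains to check that $\tau\exp(-\lambda_l/C)\lesssim2^{-ls}$. As $\lambda_l\geq1$, we have $\tau2^{ls}\leq\tau n^{s/d}$. This is at most a fixed power of $\lambda$. Indeed, it is at most $\lambda^{s/d}$ if $\sigma=\tau$, and otherwise $\lambda\geq n^{2s/(2s+d)}$. Since $\lambda_l\geq(\log\lambda)^2$, the product of $\exp(-\lambda_l/C)$ with any fixed power of $\lambda$ is bounded. \hfill\qed

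\end{document}
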